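# THE APPROXIMATION THRESHOLD FOR MULTI-DESTINATION FLOWS ON EXIT-FUNCTION NETWORKS WITH POLYNOMIAL TRAVEL TIMES

Claude

*Autonomous unpublished manuscript*

This paper determines how well one can solve Carey's nonconvex model of time-varying flows, in which traffic to different destinations leaves each arc in proportion to its volume. The cost is total travel time, arc travel times are polynomials of fixed degree at most \(p\), and demand is confined to the first half of a horizon of \(T\) periods. On a network of \(n\) arcs, we construct in polynomial time a solution whose cost is within a factor \(n^{p/(p+1)}(\log nT)^{O(1)}\) of the optimum. Unless P = NP, no polynomial-time algorithm attains a smaller exponent, even on acyclic networks with two destinations. If departures may be postponed, with waiting charged as travel time, the factor falls to \((nT)^{o(1)}\). Both algorithms use flow controls, but never give one destination priority over another on an arc.

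---

Vehicles that share a road move together, wherever they are going. This fact is the main obstacle to optimizing time-varying traffic on a network.

Merchant and Nemhauser (1978) formulated the single-destination problem using exit functions, and Carey (1987) recast it as a convex program by introducing flow controls. For several commodities, Carey (1987, Section 4) gave two models. In the first, the controller chooses which commodities leave an arc, and the program remains convex. In the second, commodities leave in the proportions in which they are present. He identified the second as the appropriate model for road traffic, observed that it is nonconvex, and left its solution open. Carey (1992) showed that first-in-first-out (FIFO) requirements cause nonconvexity quite generally.

Later work has either avoided this nonconvexity or attacked it by search. Ziliaskopoulos (2000) and Como, Lovisari and Savla (2016) obtain convex programs for one commodity. Sipione, Como and Nilsson (2026) obtain one for several commodities by allowing commodity-dependent speed limits. Long and Szeto (2019) retain FIFO constraints and use branch and bound.

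Hardness and approximation results are known for related problems. These mainly concern the time needed to deliver given supplies, with transit times that are fixed (Fleischer and Skutella 2007; Hall, Hippler and Skutella 2007) or load-dependent (Köhler and Skutella 2005). For Carey's nonconvex model we know of no previous hardness theorem or performance guarantee.

Write \(\alpha=p/(p+1)\), so that \(\alpha=4/5\) for the usual quartic travel time functions. Under the assumptions stated above, we prove the following.

(i) A solution of the convex model can be converted, in polynomial time, into a feasible solution of the nonconvex model. The cost rises by at most a factor \(n^{\alpha}(\log nT)^{O(1)}\) (Theorem 1).

(ii) For each \(\varepsilon>0\), estimating the optimal cost within a factor \(n^{\alpha-\varepsilon}\) is NP-hard, already with two destinations (Theorem 2). Thus, unless P = NP, no efficiently solvable reformulation can remove the nonconvexity, or even improve the exponent.

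(iii) If demand may wait at its origin, a feasible solution within a factor \((nT)^{o(1)}\) of the same convex bound can be found in polynomial time (Theorem 3). So, up to a subpolynomial factor, scheduling departures can substitute for giving priorities on every arc.

Some limitations should be noted. These are worst-case results about the system optimum, and we have not tried to make the constants practical. Proportional exit is the exit-function counterpart of FIFO, and does not preserve the order of individual vehicles. Queues do not spill back.

Section 1 states the models and Section 2 develops three tools. Sections 3, 4 and 5 prove (i), (ii) and (iii), and Section 6 lists open questions. Two technical lemmas are proved in the Appendix.

## 1. The Basic Models

The network has a set \(A\) of \(n\ge2\) arcs, and the periods are \(t=0,\dots,T\), with \(T\ge 2\). Let \(A(k)\) and \(B(k)\) be the arcs out of and into node \(k\). A commodity \(c\) is identified with its destination node. It leaves the network on reaching that node, and uses only arcs from which that node can be reached.

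For commodity \(c\), arc \(j\) and period \(t\), let \(x_{tjc}\) be the volume at the beginning of the period, \(d_{tjc}\) the inflow and \(b_{tjc}\) the outflow. Omitting \(c\) denotes the sum over commodities. The demand \(F_{tkc}\ge0\) at node \(k\) is rational, and is positive only if \(k\neq c\) and \(c\) is reachable from \(k\). We assume \(F_{tkc}=0\) for \(t>T/2\), so that the horizon includes an interval for clearing the network, as suggested by Carey (1987, Section 3).

At a steady flow rate \(b\), the travel time on arc \(j\) is \(\ell_j(b)\) and the volume is \(G_j(b)=b\,\ell_j(b)\). The exit function is \(g_j=G_j^{-1}\). We fix an integer \(p\ge1\) and assume that each \(\ell_j\) is a polynomial of degree at most \(p\), with nonnegative rational coefficients and \(\ell_j(0)\ge1\). Then \(g_j\) is increasing and concave, \(x-g_j(x)\) is nondecreasing, and

\[
\ell_j(zb)\le z^p\ell_j(b)\qquad\text{for } z\ge1. \tag{1}
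\]

**Model C**

\[
\text{Minimize}\quad\sum_{t=1}^{T}\sum_{j\in A}x_{tj} \tag{2a}
\]

subject to, for \(t=0,\dots,T-1\) and all \(j\) and \(c\),

\[
b_{tj}\le g_j(x_{tj}), \tag{2b}
\]
\[
x_{t+1,jc}=x_{tjc}-b_{tjc}+d_{tjc}, \tag{2c}
\]
\[
\sum_{j\in A(k)}d_{tjc}=F_{tkc}+\sum_{j\in B(k)}b_{tjc}\qquad\text{for all } k\ne c, \tag{2d}
\]
\[
x_{0jc}=0,\qquad 0\le b_{tjc}\le x_{tjc},\qquad d_{tjc}\ge0. \tag{2e}
\]

This is Carey's convex multicommodity model, with the bound \(b_{tjc}\le x_{tjc}\) added. The slack in (2b) is the *flow control*. His model for road traffic is as follows.

**Model M.** Model C with the additional constraints

\[
b_{tjc}\,x_{tj}=b_{tj}\,x_{tjc}\qquad\text{for all } t,j,c. \tag{3}
\]

We write \(Z(\mathrm C)\) and \(Z(\mathrm M)\) for the optimal costs. "Polynomial time" means polynomial in \(T\) and the length of the data. The notation \(X\lesssim Y\) means \(X\le(\log_2 nT)^{O(1)}Y\), with an exponent that depends only on \(p\).

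By (3), all vehicles on arc \(j\) leave in period \(t\) with a common probability, which we write as \(1/\sigma_{tj}\). We call \(\sigma_{tj}\) the *delay*. Volumes and flows can thus be computed by following a single randomly moving vehicle.

Conversely, suppose that we assign paths to the demand and prescribe delays \(\sigma_{tj}\ge1\). The resulting flows satisfy (2c)–(2e) and (3). Since \(x_{tj}=\sigma_{tj}b_{tj}\), they are feasible for M provided that

\[
\ell_j(b_{tj})\le\sigma_{tj}\qquad\text{for all } t,j. \tag{4}
\]

## 2. Trip Classes and Delay Multipliers

Both algorithms begin with an approximate solution of C.

**Lemma 1.** *In polynomial time, the demand can be divided into \((nT)^{O(1)}\) classes. Class \(i\) has a volume \(m_i\), a demand period \(r_i\), a simple path \(P_i\) to its destination, and a duration \(\tau_i\ge1\), with the following properties.*

*(a) \(Z_0:=\sum_i m_i\tau_i\le Z(\mathrm C)\).*

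*(b) A class is either* unfinished, *with \(\tau_i=T-r_i\ge T/2\), or* finished. *A finished class has, for each \(j\in P_i\), an exit period \(t_{ij}\le T-1\) with \(r_i<t_{ij}\le r_i+\tau_i\).*

*(c) The flows \(b^*_{tj}=\sum_{i:\,t_{ij}=t}m_i\) satisfy \(\sum_{t,j}G_j(b^*_{tj})\le2^{p+1}Z_0\).*

**Proof.** Choose \(\delta>0\) with \(\ell_j(\delta)\le2\ell_j(0)\) for all \(j\). Let \(\tilde G_j\) interpolate \(G_j\) linearly at \(0,\delta,2\delta,4\delta,\dots\), up to a point beyond the total demand. On this range, \(G_j\le\tilde G_j\le2^{p+1}G_j\). Replacing (2b) by \(\tilde G_j(b_{tj})\le2^{p+1}x_{tj}\) therefore gives a linear program that relaxes C.

Solve this program and decompose the solution into trajectories in the time-expanded network. These are the classes. For a trajectory that reaches its destination, erase its cycles and keep the exit periods of the remaining arcs. For any other trajectory, take any simple path to the destination. ∎

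We shall also use the smoothed flows

\[
\hat b_{tj}=\sum_{s}\frac{b^*_{sj}}{1+|t-s|},\qquad 0\le t<2T.
\]

The weights \(1/(1+|u|)\), for \(|u|<2T\), sum to \(O(\log T)\). Jensen's inequality and (1) therefore give

\[
\sum_{t,j}G_j(\hat b_{tj})\lesssim Z_0. \tag{5}
\]

Throughout, let \(\Lambda=12\lceil\log_2 2T\rceil\). A *stretch* is a set of consecutive arcs of a path.

**Lemma 2.** *Let numbers \(\bar\sigma_j\ge1\) on a stretch have sum at most \(S\). Call a period \(t\) good if \(\sigma_{tj}\le\bar\sigma_j\) throughout the stretch. After \(\Lambda S/4\) or more good periods, a vehicle that began on the stretch is still on it with probability at most \(1/(2T)\).*

**Proof.** From any position, the expected number of good periods spent on the stretch is at most \(S\). Hence the vehicle survives \(\lceil2S\rceil\le3S\) good periods with probability at most \(1/2\). Repeat this \(\Lambda/12\) times. ∎

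An arc with a large delay releases its traffic gradually, and so disperses any platoon that enters it. A sequence of many small delays with the same total does this much less effectively. We therefore make the delays deliberately uneven, so that on each relevant stretch a single arc accounts for a substantial share of the total.

Random delays are a standard tool in packet routing (Leighton, Maggs and Rao 1994). Here they are attached to arcs and have a heavy tail. We remove the randomness by conditional expectations, as in Raghavan (1988).

**Lemma 3.** *Let rational weights \(w_j\ge0\) and \(R\) nonzero rational vectors \(\varphi\ge0\), indexed by the arcs, be given. Put \(h=\lceil\log_24n\rceil\) and \(K=2h\lceil\log_24Rh\rceil\). In deterministic polynomial time one can find multipliers \(\xi_j\ge1\) such that*

\[
\sum_j w_j\xi_j\le K\sum_jw_j,\qquad\text{and}\qquad \sum_j\xi_j\varphi_j\le K\max_j\xi_j\varphi_j\quad\text{for each given }\varphi.
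\]

**Proof.** Independently for each arc, let \(\xi_j=2^k\) with probability \(2^{-k-1}\), for \(0\le k<h\), and let \(\xi_j=\infty\) otherwise. Then

\[
\Pr(\xi_j=\infty)\le\frac1{4n},\qquad \mathbb E[\xi_j;\ \xi_j<\infty]=\frac h2,\qquad \Pr(\xi_j>z)\ge\frac1{2z}\quad(z\ge1).
\]

For each \(\varphi\) and each \(y=2^k\max_j\varphi_j\), with \(0\le k<h\), define

\[
X_{\varphi y}=\prod_{j:\,\varphi_j>0}\Big(1+\frac{\xi_j\varphi_j}{hy}\Big)\mathbf 1\{\xi_j\varphi_j\le y\},
\]

where a factor is zero if its indicator is zero. Each factor has mean at most \(1-\varphi_j/(2y)+\varphi_j/(2y)=1\). Consequently,

\[
\Phi=\#\{j:\xi_j=\infty\}+\frac{\sum_{j:\,\xi_j<\infty}w_j\xi_j}{2h\sum_jw_j}+\frac1{4Rh}\sum_{\varphi,y}X_{\varphi y}
\]

has mean at most \(3/4\). (Omit the middle term if \(w=0\).) Its conditional expectations can be computed exactly, so by fixing the \(\xi_j\) one at a time we obtain \(\Phi\le3/4\).

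All \(\xi_j\) are then finite, and the first inequality of the lemma holds. Given \(\varphi\), take the least listed \(y\) with \(y\ge\max_j\xi_j\varphi_j\). It is at most twice that maximum. Since \(1+z\ge2^z\) on \([0,1]\), the bound \(X_{\varphi y}\le4Rh\) gives \(\sum_j\xi_j\varphi_j\le hy\log_24Rh\). This proves the second inequality. ∎

In our applications \(R=(nT)^{O(1)}\), so \(K\lesssim1\). Note that \(K\) depends on the number of vectors and not on their entries.

## 3. A Performance Guarantee for the Nonconvex Model

**Theorem 1.** *Under the assumptions of Section 1, a feasible solution of M with cost at most \(n^{\alpha}(\log_2 nT)^{O(1)}Z(\mathrm C)\) can be computed in deterministic polynomial time.*

**Remark.** The network may have cycles and any number of destinations. The construction has two ingredients. Delays change slowly over time, so that no traffic is compressed into platoons. They are also uneven along paths, so that the platoons present in the demand are dispersed.

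**Proof.** Class \(i\) follows \(P_i\). It remains to choose the delays.

*Step 1. The delays.* Let \(\hat T\le2T\) be the least power of 2 exceeding \(T\). The *blocks* are the dyadic intervals of periods in \([0,\hat T)\), together with the intervals \([0,2^k)\) for \(2^k>\hat T\). The *children* of a block are the blocks of half its length that it contains.

We define a set \(J(Q)\) of arcs for each block \(Q\), in order of increasing length \(|Q|\). If \(|Q|=1\), let \(J(Q)=A\). For \(j\in J(Q)\cap P_i\), let \(\rho_{ij}(Q)\) be the number of arcs of \(J(Q)\) on \(P_i\) up to and including \(j\). For \(j\in J(Q)\), put

\[
f_j(Q)=\sum_{i:\,j\in P_i}\frac{m_i}{\operatorname{dist}(r_i,Q)+|Q|\,\rho_{ij}(Q)}.
\]

Say that \(j\) is *overloaded* in \(Q\) if \(j\in J(Q)\) and \(\ell_j(f_j(Q))>|Q|\). If \(|Q|>1\), let \(J(Q)\) consist of the arcs overloaded in some child of \(Q\). Since \(f_j(Q)\le\sum_im_i\), these sets are empty after polynomially many doublings of the length.

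Define

\[
\psi_{tj}=\max\{\,|Q|-\theta\operatorname{dist}(t,Q): j\in J(Q)\,\}\ge1,\qquad \sigma_{tj}=\Gamma\xi_j\psi_{tj},
\]

where

\[
K_1=4K(1+\Lambda),\qquad\Gamma=K_1^p,\qquad\theta=\frac1{4K^2\Lambda\Gamma n}.
\]

The multipliers come from Lemma 3. The vectors are the restrictions of \((\psi_{tj})_{j\in A}\), for \(0\le t\le T\), to the initial stretches of all paths \(P_i\). Their number, and hence \(K\), is known before \(\theta\) is chosen. Put

\[
w_j=\sum_tb^*_{tj}\min(\psi_{tj},T),
\]

and use the weights \(w_j+\frac1n\sum_kw_k\), or equal weights if \(w=0\). This gives \(\sum_jw_j\xi_j\le2K\sum_jw_j\) and \(\sum_j\xi_j\le2Kn\). Thus \(\sigma_{tj}\) changes by at most \(\eta_j=\Gamma\xi_j\theta\) per period, where

\[
\eta:=\sum_j\eta_j\le\frac1{2K\Lambda}. \tag{6}
\]

*Step 2. Dispersion.* Fix a class \(i\), an arc \(j\in P_i\) and a period \(t=r_i+s\le T\), with \(s\ge1\). Let \(S\) be the sum of \(\sigma_{tk}\) over the arcs \(k\) of \(P_i\) up to and including \(j\). We claim that the outflow of class \(i\) from \(j\) in period \(t\) is at most

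\[
\frac{K_1m_i}{s+S}. \tag{7}
\]

Suppose first that \(s>\Lambda S\). By (6), the largest delays of these arcs during \([r_i,t]\) sum to at most \(S+\eta s\le2s/\Lambda\). The class has had \(s-1\ge s/2\) periods in which to move. By Lemma 2, at most \(m_i/(2T)\le m_i/(s+S)\) remains on these arcs, which proves (7).

Suppose now that \(s\le\Lambda S\). By Lemma 3, one of these arcs has delay at least \(S/K\) in period \(t\). By (6), its delay is at least \(S/(2K)\) throughout \([r_i,t]\). The outflow of the class from that arc is therefore at most \(2Km_i/S\) per period during this interval.

Such a bound is nearly preserved downstream. If the inflow of the class to an arc \(k\) never exceeds \(\beta\), then its outflow never exceeds \(\beta'=\beta/(1-\eta_k)\). Indeed, a volume of at most \(\sigma_{uk}\beta'\) in period \(u\) is followed by a volume of at most

\[
(\sigma_{uk}-1)\beta'+\beta=(\sigma_{uk}-\eta_k)\beta'\le\sigma_{u+1,k}\,\beta'.
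\]

Since \(\prod_k(1-\eta_k)\ge1/2\), the outflow from \(j\) is at most \(4Km_i/S\). This again gives (7).

*Step 3. Feasibility.* Given \(t\) and \(j\), let \(Q\) be the shortest block containing \(t\) in which \(j\) is not overloaded. Then \(j\in J(Q)\), and \(\sigma_{tk}\ge|Q|\) for every \(k\in J(Q)\). Summing (7) over the classes gives \(b_{tj}\le K_1f_j(Q)\). By (1),

\[
\ell_j(b_{tj})\le\Gamma\,\ell_j(f_j(Q))\le\Gamma|Q|\le\sigma_{tj},
\]

so (4) holds.

*Step 4. The total overload.* Let \(E\) be the sum of \(|Q|^2f_j(Q)\) over all pairs in which \(j\) is overloaded in \(Q\) and \(|Q|<\hat T\). We show that \(E\lesssim Z_0\).

Call class \(i\) *near* \(Q\) if \(\operatorname{dist}(r_i,Q)+|Q|\le4\tau_i\), and *far* otherwise. The left side is at most \(\hat T\), so unfinished classes are near. For a far class and any \(t\in Q\),

\[
1+|t-t_{ij}|\le\operatorname{dist}(r_i,Q)+|Q|+\tau_i\le2\big(\operatorname{dist}(r_i,Q)+|Q|\big).
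\]

The far classes thus contribute at most \(2\hat b_{tj}\) to \(f_j(Q)\), for every \(t\in Q\). If they contribute at least half of \(f_j(Q)\), the overload condition gives

\[
|Q|^2f_j(Q)\le|Q|\,G_j(f_j(Q))\le\sum_{t\in Q}G_j(4\hat b_{tj}).
\]

There are \(O(\log T)\) lengths, so by (5) these terms total \(\lesssim Z_0\).

Every other term is at most \(2|Q|\sum m_i/\rho_{ij}(Q)\), summed over the near classes that use \(j\). For fixed \(i\) and \(Q\), the numbers \(\rho_{ij}(Q)\) are distinct positive integers, so their reciprocals sum to at most \(1+\ln n\). The blocks of any one length that are near class \(i\) cover at most \(8\tau_i\) periods. These terms therefore total \(\lesssim\sum_im_i\tau_i=Z_0\).

*Step 5. The weights.* We show that \(\sum_jw_j\lesssim n^\alpha Z_0\).

If \(j\in J(Q)\) for some \(|Q|>\hat T\), then also \(j\in J([0,\hat T))\). Hence \(\min(\psi_{tj},T)\) is at most the maximum in the definition of \(\psi_{tj}\) taken only over blocks of length at most \(\hat T\). Assign each pair \((t,j)\) to a block attaining this maximum.

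If that block has length 1, the pair contributes at most \(b^*_{tj}\le G_j(b^*_{tj})\) to \(w_j\). Otherwise, assign the pair instead to a child \(Q\) in which \(j\) is overloaded. Its contribution is at most \(2|Q|b^*_{tj}\). At most \(2|Q|+4|Q|/\theta\le6|Q|/\theta\) periods are assigned to any one pair \((j,Q)\).

Put \(Y=\theta^{-1/(p+1)}\). If \(Yb^*_{tj}\ge f_j(Q)\), then \(|Q|<Y^p\ell_j(b^*_{tj})\), and the contribution is at most \(2Y^pG_j(b^*_{tj})\). If not, it is at most \(2|Q|f_j(Q)/Y\), and contributions of this kind total at most \(12E/(\theta Y)=12Y^pE\). By Lemma 1(c) and Step 4,

\[
\sum_jw_j\lesssim Y^pZ_0=\theta^{-\alpha}Z_0\lesssim n^\alpha Z_0.
\]

*Step 6. The cost.* Let \(S_i=\sum_{j\in P_i}\sigma_{r_ij}\). By (6), the largest delays on \(P_i\) in the \(\lceil\Lambda S_i/2\rceil\) periods after \(r_i\) sum to at most \(2S_i\). By Lemma 2, the cost of class \(i\) is \(\lesssim m_i\min(S_i,T)\).

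For an unfinished class, \(T\le2\tau_i\). For a finished class, (6) gives \(S_i\le\tau_i+\sum_{j\in P_i}\sigma_{t_{ij}j}\), and hence

\[
\min(S_i,T)\le\tau_i+\Gamma\sum_{j\in P_i}\xi_j\min(\psi_{t_{ij}j},T).
\]

The total cost is therefore \(\lesssim Z_0+\Gamma\sum_j\xi_jw_j\lesssim n^\alpha Z(\mathrm C)\). ∎

## 4. Two Destinations: The Exponent Cannot Be Improved

**Theorem 2.** *Fix \(p\ge1\) and \(0<\varepsilon<\alpha\). Unless P = NP, no polynomial-time algorithm computes a number between \(Z(\mathrm M)\) and \(n^{\alpha-\varepsilon}Z(\mathrm M)\). This holds even for acyclic networks with two destinations, \(T=O(n^2)\), and travel times \(\ell_j(b)=2+\gamma_jb^p\). It also holds if all flow controls are required to be zero.*

**Remark.** The instances satisfy the exit function assumption EFA of Carey (1987). They use a sequence of short trips to hold up long trips, a device familiar from adversarial queueing theory (Andrews et al. 2001).

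**Proof.** We reduce from *graph balancing*. The input is a multigraph, possibly with loops, with edge weights 1 and 2. The question is whether the edges can be oriented so that the weight directed into each vertex is at most 2. This problem is NP-complete (Asahiro et al. 2011; Ebenlendr, Krčál and Sgall 2014). We call the graph *balanceable* if the answer is yes.

Let the graph have at most \(m\) vertices and at most \(m\) edges, and let \(z\ge m\) be a large integer. Put

\[
\Delta=z^p,\qquad D=z^{p+1},\qquad H=\lceil\log_2D\rceil,\qquad U=\frac{\Delta}{10m},\qquad T=10D\Delta.
\]

Choose an integer \(\mu\) with \(10H\Delta\le\mu^\alpha\le11H\Delta\). Asymptotic statements refer to \(z\to\infty\), and *negligible* means smaller than every fixed negative power of \(z\).

*The network.* There are two commodities, *through* and *local*. The *line* is a path \(u_1,v_1,u_2,\dots,v_D,u_{D+1}\), ending at the through destination. We call \((u_k,v_k)\) *main arc* \(k\), and \((v_k,u_{k+1})\) *connector* \(k\). Each \(v_k\) has an *off-ramp* to the local destination. Neither destination has an outgoing arc.

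For each \(k=1,\dots,D\) there is a *gadget*, with one node for each edge and each vertex of the graph. Each edge node has two outgoing *lanes*, leading to the nodes of its two ends. Each vertex node has an off-ramp to the local destination and a *bottleneck* arc to \(u_k\). Bottlenecks have \(\gamma=(0.9\alpha\Delta)^{p+1}/(2U)^p\), and all other arcs have \(\gamma=1\). Thus \(D\le n=O(mD)\).

In period \((k-1)\Delta\), each edge node of gadget \(k\) has local demand \(2\mu\), and through demand equal to \(U\) times the weight of the edge. In period \(k\Delta\), node \(u_k\) has local demand \(\mu\), which must enter main arc \(k\).

For an arc with coefficient \(\gamma\), write \(y(x)=\gamma^{1/(p+1)}x^\alpha\). By Lemma A1, \(y(x)\le x/g(x)\le y(x)+2\). On a bottleneck, \(y(2U)=0.9\alpha\Delta\).

*Case 1. The graph is not balanceable.* Consider any feasible solution of M. Suppose that an arc with \(\gamma=1\) receives at least \(\mu\) units of local traffic in one period. By Lemma A1(a), \(y\) then falls by at most 1 per period. Hence the exit probability is at most \(1/(9H\Delta)\) in each of the next \(H\Delta\) periods. We call the arc *blocked* in these periods.

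Fix gadget \(k\), and consider the window of periods \((k-1)\Delta+1,\dots,k\Delta\). Each edge node has a lane that is blocked throughout the window. Choose one, and orient the edge along its other lane. Some vertex receives weight at least 3.

The edges directed into this vertex carry through demand at least \(3U\). At most a fraction \(1/(9H)\le0.01\) of it leaves the chosen blocked lanes during the window. Through traffic cannot use off-ramps. So either \(0.07U\) or more is still on lanes at the end of the window, or at least \(2.9U\) enters the bottleneck of this vertex during the window.

In the latter case, note that \(y(2.9U)\ge\sqrt{1.45}\,(0.9\alpha\Delta)>1.08\alpha\Delta\). By Lemma A1(a), the through volume \(X\) on the bottleneck after the window has \(y(X)\ge0.07\alpha\Delta\). Hence \(X\ge2U(0.07/0.9)^2\ge U/100\).

In either case, at least \(U/100\) of the through traffic of gadget \(k\) has not entered the line by the end of period \(k\Delta\). We show that such a late vehicle is likely to stay behind the local traffic along the whole line.

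Let \(s_i\) be the period in which it leaves main arc \(i\), with \(s_i=\infty\) if it never does. Suppose that \(i\ge k\) is the first index with \(s_i<(i+1)\Delta\), and put \(a=\min(H,i-k+1)\). For each \(i'=i-a+1,\dots,i\) we have

\[
i'\Delta<s_{i'}<(i+1)\Delta\le(i'+H)\Delta.
\]

So the vehicle makes \(a\) exits from blocked arcs within a given set of \(a\Delta\) periods. This has probability at most

\[
\binom{a\Delta}{a}(9H\Delta)^{-a}\le(3H)^{-a}.
\]

The sum over \(i\) is at most \(\sum_{a\ge1}(3H)^{-a}+D(3H)^{-H}<1/2\). Thus at least half of the late traffic is still on the network at the beginning of period \((D+1)\Delta\). Counting only the gadgets \(k\le D/2\), we obtain

\[
Z(\mathrm M)\ge\Big\lfloor\frac D2\Big\rfloor\cdot\frac U{200}\cdot\frac{D\Delta}2=\Omega(D^2\Delta^2/m). \tag{8}
\]

*Case 2. The graph is balanceable.* In every gadget, send the through traffic of each edge along the lane given by a balanced orientation. Send its local traffic along the other lane. All local traffic takes the first off-ramp, and all flow controls are zero.

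A lane carrying through traffic has \(y\le(2U)^\alpha=o(\Delta)\). By Lemma A1(b), it empties within \(o(\Delta)\) periods, apart from a negligible volume. Each bottleneck receives at most \(2U\) in all, and so empties in the same sense within a further \(0.9\Delta+o(\Delta)\) periods.

Hence all but a negligible part of the through traffic of gadget \(k\) is *punctual*, meaning that it enters the line by period \((k-0.05)\Delta\). Also, a gadget feeds the line at a rate of at most \(m\cdot2U/(0.9\alpha\Delta)<1/2\).

We prove the following statement by induction on \(k\).

(∗) *Up to the beginning of period \(k\Delta\), main arc \(k\) and all later arcs of the line have volume at most 3.*

An arc with \(\gamma=1\) whose inflow never exceeds 1 has volume at most \(G(1)=3\) and outflow at most 1, because \(x-g(x)\) is nondecreasing. Before period \(k\Delta\), nothing joins the line beyond \(u_k\). It therefore suffices to bound the inflow to main arc \(k\) by 1 in the periods before \(k\Delta\). For \(k=1\) we have already done so.

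Assume (∗) for \(1,\dots,k\). Then, for \(i\le k\), main arc \(i\) and connector \(i\) have exit probability at least \(1/3\) in all periods up to \(i\Delta\). Call a through vehicle a *straggler* if, for some \(i\le k\), it comes from one of the gadgets \(1,\dots,i\) and has not left connector \(i\) by the end of period \(i\Delta\).

A punctual vehicle that spends at most \(\Delta/50\) periods on each arc of the line is not a straggler. So a punctual vehicle becomes one with probability at most \(2D(2/3)^{\lfloor\Delta/50\rfloor}\). The total volume of stragglers is thus negligible, uniformly in \(k\).

Up to period \(k\Delta\), main arc \(k+1\) receives only the outflow of connector \(k\), which is at most 1. In the next \(\Delta-1\) periods it receives only stragglers and the output of gadget \(k+1\), together less than 1 per period. This completes the induction.

The total through demand is at most \(2mUD=D\Delta/5\). Stragglers have negligible cost. The other through vehicles spend at most \(\Delta\) periods in their gadget, and an expected \(O(D)\) periods on the line. Their cost is \(O(D^2\Delta)\).

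The total local demand is \(O(m\mu D)\), where \(\mu=O(H^2D)\). Each local vehicle uses two arcs. These have volume at most \(3m\mu\), and hence delay \(O(mH\Delta)\). The cost of this solution is therefore

\[
O(m^2H^3D^2\Delta). \tag{9}
\]

*Conclusion.* The ratio of (8) to (9) is \(\Omega(D^\alpha/(m^3H^3))\), since \(\Delta=D^\alpha\). Take \(z\) to be a sufficiently large fixed power of \(m\). For large \(m\) the ratio then exceeds \(n^{\alpha-\varepsilon}\), and the instance has polynomial size. Finally, (8) holds for all flow controls, while (9) uses none. This proves the last assertion of the theorem. ∎

The next result needs no complexity assumption.

**Corollary 1.** *There are two-destination instances, with \(n\to\infty\) and \(T=O(n^2)\), for which \(Z(\mathrm M)/Z(\mathrm C)=\Omega(n^\alpha/\log^3n)\).*

**Proof.** Take two vertices, each with a loop of weight 1, joined by an edge of weight 2, and let \(z\to\infty\). This graph is not balanceable, so (8) holds.

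In Model C, divide the through traffic of the weight-2 edge equally between its lanes. Hold all local traffic on its lanes for \(\Delta\) periods, while through traffic exits as if it were alone. After that, use proportional exit with no controls. Each bottleneck receives \(2U\), so the analysis of Case 2 applies. The holding adds only \(O(\mu D\Delta)\) to the cost. Thus \(Z(\mathrm C)\) is bounded by (9). ∎

## 5. Flexible Departure Times

Carey (1987, Section 7) proposed determining departure times within the model. We consider a version in which departures can only be postponed, and postponement is charged in full.

**Model M′.** As Model M, except that any part of the demand may wait at its origin and enter the network in a later period. A period spent waiting costs the same as a period spent on an arc, up to the horizon \(T\).

In Model C, a waiting vehicle can be held on its first arc at the same cost. Hence \(Z(\mathrm C)\le Z(\mathrm M')\le Z(\mathrm M)\).

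**Theorem 3.** *Under the assumptions of Section 1, a feasible solution of M′ with cost at most*

\[
\exp\!\Big(O\big(\sqrt{\log nT\,\log\log nT}\,\big)\Big)\,Z(\mathrm C)
\]

*can be computed in deterministic polynomial time.*

**Remark.** Each class is spread over a window whose length reflects its trip time. This resembles the average-rate rule of Yao, Demers and Shenker (1995) and the averaging of Fleischer and Skutella (2007). The additional difficulty here is that delays imposed for the sake of short trips can compress long trips into platoons. We limit this by confining the trips of each time scale to a small fraction of the periods.

**Proof.** *Step 1. The delays.* Choose an integer \(W=\exp(\Theta(\sqrt{\log nT\log\log nT}\,))\) such that \(W\ge4\Lambda L\), where \(L=\lceil\log_WT\rceil\). In this section, a *block of level \(l\)* is an interval \([kW^l,(k+1)W^l)\) contained in \([0,W^L)\). We write \(Q^-\) for the block of the same level just before \(Q\), which is empty if \(Q\) is the first.

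We assign a nominal flow \(\lambda_j(Q)\) to each arc and block, working down from level \(L\). For the block of level \(L\), it is \(\bar b_j=\frac1T\sum_tb^*_{tj}\). If \(Q\) has level \(l+1\) and consists of the level-\(l\) blocks \(Q_0,\dots,Q_{W-1}\), put

\[
v_j(Q)=W^{-l}\sum_{t\in Q^-\cup Q}b^*_{tj},\qquad
\lambda_j(Q_k)=\max\big\{\lambda_j(Q),\ 2^{-\max(0,\,k-\Lambda)}\,v_j(Q)\big\}.
\]

Define

\[
\sigma_j(Q)=\xi_j\,\ell_j(\Gamma\lambda_j(Q)),\qquad\sigma_{tj}=\sigma_j(\{t\}),
\]

where now

\[
\kappa=2^p(2+\Lambda K)(4\Lambda L+1),\qquad\Gamma=(L+1)\kappa^L.
\]

The multipliers come from Lemma 3. The vectors are the restrictions of \((\ell_j(\Gamma\lambda_j(Q)))_{j\in A}\), for all blocks \(Q\), to all stretches of all paths \(P_i\). Again, \(K\) is known before \(\Gamma\) is chosen. The weights are \(w_j=\sum_tb^*_{tj}\,\ell_j(2W\Gamma\hat b_{tj})\).

The delays have four properties.

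(D1) If \(Q'\subseteq Q\), then \(\sigma_j(Q')\ge\sigma_j(Q)\).

(D2) \(\sigma_j(Q)\ge2^{-p}\sigma_j(Q^-)\) whenever \(Q^-\) is nonempty.

(D3) In a block \(Q\) of level \(l\ge1\), all but at most \(2\Lambda LW^{l-1}\le|Q|/2\) periods use exactly the delay vector \(\sigma(Q)\).

(D4) On any stretch of any \(P_i\), the sum of the \(\sigma_j(Q)\) is at most \(K\) times their maximum.

Properties (D1) and (D4) hold by construction. Since \(2^{-\Lambda}v_j(Q)\le\bar b_j\le\lambda_j(Q)\), we have \(\lambda(Q_k)=\lambda(Q)\) for all \(k\ge2\Lambda\). So a period can be exceptional in (D3) only if one of its last \(l\) digits in base \(W\) is less than \(2\Lambda\). This proves (D3).

By (1), property (D2) follows from \(\lambda_j(Q)\ge\lambda_j(Q^-)/2\). This inequality is immediate if the two blocks have the same parent. Otherwise \(Q^-\) has the same nominal flow as its parent, and the inequality follows by downward induction on the level.

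*Step 2. The departures.* An unfinished class stays at its origin, at cost \(m_i\tau_i\). For a finished class, put

\[
S_i=\tau_i+\sum_{j\in P_i}\xi_j\,\ell_j(2W\Gamma\hat b_{t_{ij}j})\ge2.
\]

Its *level* is the least \(l\) with \(W^l\ge S_i\). Let \(t_0\) be the least multiple of \(W^{l+1}\) exceeding \(r_i\). If \(t_0\ge T\), the class stays at its origin, at cost at most \(m_iW^{l+1}\).

Otherwise, *assign* the class to the block \(Q\) of level \(l+1\) that begins at \(t_0\). In each period from \(t_0\) on, a fraction \(W^{-l}\) of the volume still waiting departs along \(P_i\). The origin thus acts as a private arc with constant delay \(W^l\). We call the class *active* during \(Q_0,\dots,Q_{\Lambda-1}\).

*Step 3. The cost.* For an assigned class, all the periods \(t_{ij}\) lie in \(Q^-\cup Q\). From the definition of \(\hat b\), it follows that \(v_j(Q')\le2W\hat b_{t_{ij}j}\) for every block \(Q'\supseteq Q\). Also \(\bar b_j\le\hat b_{t_{ij}j}\). Hence \(\lambda_j(Q_0)\le2W\hat b_{t_{ij}j}\), and the delays \(\sigma_j(Q_0)\) on \(P_i\) sum to at most \(S_i\le W^l\). With the private arc, they sum to at most \(2W^l\).

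The blocks \(Q_0,\dots,Q_{\Lambda-1}\) have the same delay vector. By (D3), at least \(\Lambda W^l/2\) of their periods use it. By Lemma 2, at most \(m_i/(2T)\) has not arrived when the class ceases to be active. So every finished class costs at most

\[
m_i(W^{l+1}+\Lambda W^l+1)\le3W^2m_iS_i.
\]

Now \(b\,\ell_j(b')\le G_j(b)+G_j(b')\) for all \(b,b'\ge0\). By Lemma 3, Lemma 1(c), (1) and (5),

\[
\sum_{i\text{ finished}}m_iS_i\le Z_0+K\sum_jw_j\lesssim(W\Gamma)^pZ_0.
\]

The total cost is therefore \(\lesssim W^{p+2}\Gamma^pZ_0\). Since \(\kappa\lesssim1\), we have \(\Gamma=\exp(O(L\log\log nT))\), and the stated bound follows.

*Step 4. Feasibility.* Fix \(t\) and \(j\). By Lemma A2, an assigned class of level \(l\) contributes at most \(\kappa^Lm_i/W^l\) to \(b_{tj}\).

The classes of level \(l\) that are active in period \(t\) are all assigned to the same block \(Q\). Those that use \(j\) have \(t_{ij}\in Q^-\cup Q\). Together, they contribute at most \(\kappa^Lv_j(Q)\le\kappa^L\lambda_j(\{t\})\). The classes that are no longer active contribute at most \(\bar b_j\le\lambda_j(\{t\})\) in all.

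Summing over the levels gives \(b_{tj}\le\Gamma\lambda_j(\{t\})\), so (4) holds. ∎

**Corollary 2.** *On every instance of Section 1, \(Z(\mathrm M)\lesssim n^\alpha Z(\mathrm M')\). On the instances of Corollary 1, \(Z(\mathrm M)/Z(\mathrm M')=n^{\alpha+o(1)}\).*

**Proof.** The upper bound follows from Theorem 1 and \(Z(\mathrm C)\le Z(\mathrm M')\). The lower bound follows from Corollary 1 and Theorem 3. ∎

## 6. Further Research

Three questions remain open.

First, Theorem 2 also applies when flow controls must be zero, but the algorithms of Theorems 1 and 3 use controls. We do not know the best exponent without them.

Second, we do not know whether the factor in Theorem 3 can be replaced by a constant depending only on \(p\).

Third, our algorithms rely on the way proportional exit disperses platoons. It would be useful to know which of the results carry over to exact FIFO, and to models with spillback.

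## Appendix

Lemma A1 is used in Section 4, and Lemma A2 in Section 5.

**Lemma A1.** *Consider an arc with \(\ell(b)=2+\gamma b^p\) and \(\gamma\ge1\), and let \(y(x)=\gamma^{1/(p+1)}x^\alpha\). Then \(y(x)\le x/g(x)\le y(x)+2\) for \(x>0\). Moreover:*

*(a) Fix a feasible solution of M, a commodity and a period \(t_1\). For \(t\le t_1\), let \(X_t\) be the volume of the commodity on the arc at the beginning of period \(t\), plus its inflow in periods \(t,\dots,t_1-1\). If \(t<t_1\) and \(y=y(X_t)>1\), then*

\[
y(X_{t+1})\ge y-\frac{\alpha y}{y-1}.
\]

*The same holds if \(X_t\) is just the volume of the commodity on the arc.*

*(b) Suppose that the flow control is zero, that the current volume has \(y=O(\Delta)\), and that the total future inflow is negligible. Then the volume is negligible after \(y/\alpha+o(\Delta)\) periods.*

**Proof.** If \(b=g(x)\), then \(\gamma b^{p+1}\le x\). Both \(x/b\ge y(x)\) and \(x/b=2+\gamma b^p\le2+y(x)\) follow.

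(a) The ratio \(g(x)/x\) is nonincreasing. So, by (2b) and (3), the outflow of the commodity is at most \(g\) of its own volume, which is at most \(g(X_t)\le X_t/y\). Hence \(y(X_{t+1})\ge y(1-1/y)^\alpha\). Finally,

\[
(1-1/y)^\alpha=\Big(1+\frac1{y-1}\Big)^{-\alpha}\ge1-\frac{\alpha}{y-1}.
\]

(b) With no inflow, \(y\) is followed by a value of at most

\[
y\Big(1-\frac1{y+2}\Big)^\alpha\le y-\frac{\alpha y}{y+2}.
\]

So \(y\) falls by at least \(\alpha(1-o(1))\) per period until it is below \(\sqrt\Delta\). After that it is multiplied by at most \(1-\alpha/(\sqrt\Delta+2)\) in each period, and is negligible after \(\Delta^{2/3}\) further periods. The map \(x\mapsto x-g(x)\) has slope between 0 and 1, so additional inflow raises the volume by at most its total. ∎

**Lemma A2.** *In the solution of Section 5, the outflow of an assigned class \(i\) of level \(l\), from any arc in any period, is at most \(\kappa^lm_i/W^l\).*

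**Proof.** Scale so that \(m_i=1\), and consider only this class. Number the arcs of its path \(0,1,2,\dots\). Arc 0 is the private arc, which has delay \(W^l\) in every block and holds the whole class at time \(t_0\).

Consider blocks of level at most \(l\) that begin at or after \(t_0\). The *steady run* of such a block \(Q\) starts from the actual state at the beginning of \(Q\), and uses the delays \(\sigma(Q)\) for \(|Q|\) periods. Put \(\beta_k=\kappa^{l-k}W^{-l}\). We prove the following by downward induction on \(k\).

*In the steady run of any such block of level \(k\), the total outflow from each arc is at most \(\beta_kW^k\).*

This is trivial for \(k=l\), and for \(k=0\) it is the lemma. Assume it for some \(k\ge1\), and write \(s=W^k\le T\) and \(\beta=\beta_k\).

*Step 1. A steady run becomes smooth.* Consider the steady run of a block of level \(k\), with delays \(\sigma_j\). Let \(x_j(u)\) be the volume on arc \(j\) after \(u\) periods, and let \(b_j(u)=x_j(u)/\sigma_j\).

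A fraction at least \(1-(1-1/\sigma_j)^s\ge s/(s+\sigma_j)\) of the initial volume on arc \(j\) leaves during the run. Hence \(x_j(0)\le\beta(s+\sigma_j)\). The total inflow is at most \(\beta s\), so

\[
b_j(0)\le2T\beta,\qquad b_j(u)\le\beta(1+2s/\sigma_j)\quad\text{for }0\le u\le s.
\]

Call arc \(j\) *slow* if \(\sigma_j\ge2s/(\Lambda K)\). Arc 0 is slow, and on a slow arc \(b_j(u)\le(1+\Lambda K)\beta\). By (D4), a stretch with no slow arc has total delay at most \(2s/\Lambda\).

With constant delays, and with \(b_{-1}=0\), the flows satisfy

\[
b_j(u+1)=(1-1/\sigma_j)\,b_j(u)+(1/\sigma_j)\,b_{j-1}(u). \tag{A.1}
\]

Consider a walker who moves backward in time, and steps upstream from arc \(j\) with probability \(1/\sigma_j\) per period. By (A.1), \(b_j(u)\) is the expected flow at the point where a walker started at \((j,u)\) first reaches a slow arc or time 0. If \(u\ge s/2\), then by Lemma 2 the walker fails to reach a slow arc with probability at most \(1/(2T)\). Therefore

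\[
b_j(u)\le(2+\Lambda K)\beta\qquad\text{for all } j\text{ and } s/2\le u\le s. \tag{A.2}
\]

*Step 2. The actual flow stays close to a smooth flow.* Describe a state by the cumulative outflows \(V_j\), with \(V_{-1}=1\). One period replaces \(V_j\) by

\[
(1-1/\sigma_j)V_j+(1/\sigma_j)V_{j-1}.
\]

This map never decreases \(V\). It is monotone in \(V\), and nonincreasing in the delays. Put

\[
e=2\Lambda LW^{k-1}\le s/2,\qquad \beta'=2^p(2+\Lambda K)\beta.
\]

Fix a block \(Q\) of level \(k\). Its *comparison run* \(V'\) uses the delays \(\sigma(Q)\) throughout \(Q\), and starts from the final state of the steady run of \(Q^-\). If \(Q\) begins at \(t_0\), it starts instead from the actual state.

The initial flows of the comparison run are at most \(\beta'\). In the first case this follows from (A.2) and (D2), and in the second case from \(W^{-l}\le\beta\). By (A.1), its flows remain at most \(\beta'\) throughout \(Q\).

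Let \(V\) be the actual state. At the beginning of \(Q\) we have \(0\le V'_j-V_j\le e\beta'\) for all \(j\). This is trivial if \(Q\) begins at \(t_0\). Otherwise, by (D1), (D3) and monotonicity, \(V\) lies between the states of the steady run of \(Q^-\) after \(s-e\) periods and after \(s\) periods. The bound then follows from (A.2).

During \(Q\), the inequality \(V\le V'\) persists by (D1). In period \(t\), the gap \(V'_j-V_j\) is replaced by a weighted average of the gaps at \(j\) and \(j-1\), plus

\[
\Big(\frac1{\sigma_j(Q)}-\frac1{\sigma_{tj}}\Big)(V'_{j-1}-V'_j).
\]

This term is at most \(\beta'\). By (D3), it vanishes for all \(j\) outside a set of at most \(e\) periods. Hence every gap is at most \(2e\beta'\) throughout \(Q\).

*Step 3. The next level.* Let \(Q'\subset Q\) have level \(k-1\). Its steady run starts from an actual state, which is below \(V'\) by at most \(2e\beta'\) in each coordinate. By (D1), that run stays below \(V'\). Its total outflow from any arc is therefore at most

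\[
2e\beta'+W^{k-1}\beta'=(4\Lambda L+1)\,\beta'\,W^{k-1}=\beta_{k-1}W^{k-1}.
\]

This completes the induction. ∎

## References

Andrews, M., B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg. 2001. Universal-Stability Results and Performance Bounds for Greedy Contention-Resolution Protocols. *J. ACM* **48**, 39–69.

Asahiro, Y., J. Jansson, E. Miyano, H. Ono and K. Zenmyo. 2011. Approximation Algorithms for the Graph Orientation Minimizing the Maximum Weighted Outdegree. *J. Comb. Optim.* **22**, 78–96.

Carey, M. 1987. Optimal Time-Varying Flows on Congested Networks. *Oper. Res.* **35**, 58–69.

Carey, M. 1992. Nonconvexity of the Dynamic Traffic Assignment Problem. *Transp. Res. B* **26**, 127–133.

Como, G., E. Lovisari and K. Savla. 2016. Convexity and Robustness of Dynamic Traffic Assignment and Freeway Network Control. *Transp. Res. B* **91**, 446–465.

Ebenlendr, T., M. Krčál and J. Sgall. 2014. Graph Balancing: A Special Case of Scheduling Unrelated Parallel Machines. *Algorithmica* **68**, 62–80.

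Fleischer, L., and M. Skutella. 2007. Quickest Flows Over Time. *SIAM J. Comput.* **36**, 1600–1630.

Hall, A., S. Hippler and M. Skutella. 2007. Multicommodity Flows Over Time: Efficient Algorithms and Complexity. *Theor. Comput. Sci.* **379**, 387–404.

Köhler, E., and M. Skutella. 2005. Flows Over Time with Load-Dependent Transit Times. *SIAM J. Optim.* **15**, 1185–1202.

Leighton, F. T., B. M. Maggs and S. B. Rao. 1994. Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps. *Combinatorica* **14**, 167–186.

Long, J., and W. Y. Szeto. 2019. Link-Based System Optimum Dynamic Traffic Assignment Problems in General Networks. *Oper. Res.* **67**, 167–182.

Merchant, D. K., and G. L. Nemhauser. 1978. A Model and an Algorithm for the Dynamic Traffic Assignment Problems. *Transp. Sci.* **12**, 183–199.

Raghavan, P. 1988. Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs. *J. Comput. Syst. Sci.* **37**, 130–143.

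Sipione, D., G. Como and G. Nilsson. 2026. A Convex Formulation of the Multi-Commodity Dynamic Traffic Assignment. arXiv:2603.17981.

Yao, F., A. Demers and S. Shenker. 1995. A Scheduling Model for Reduced CPU Energy. In *Proc. 36th IEEE Symposium on Foundations of Computer Science*, 374–382.

Ziliaskopoulos, A. K. 2000. A Linear Programming Model for the Single Destination System Optimum Dynamic Traffic Assignment Problem. *Transp. Sci.* **34**, 37–49.
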